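# Minimax Analysis via Sample Reweighting of Gradient Descent Algorithms: Root-$n$ Accuracy for Non-Convex Optimization in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent evaluates sample gradients at points that depend on the sample. With $n$ observations, $p$ parameters and $T$ iterations, the population gradient along the trajectory is estimated with error $\sqrt{p/n}$ by the full batch and $\sqrt{T/n}$ by fresh mini-batches. This paper shows that reweighting the observations reduces the overfitting error to second order. For Lipschitz losses, $p\le n$, and algorithms that store $O(p)$ finite-precision numbers, the minimax error is
$$n^{-1/2}+\sqrt{p/n}\,\sqrt{\min(p,T)/n}$$
up to subpolynomial factors, and it is attained in polynomial time. When $p\le\sqrt n$, a non-convex population gradient flow equation can therefore be solved with nearly root-$n$ residual over any polynomial horizon. For smooth Lipschitz losses we find a point whose population gradient is of order $n^{-1/2}+(p/n^2)^{1/3}$, up to logarithms. This is optimal for $p\le\sqrt n$. It improves polynomially on both uniform convergence and optimal one-pass methods whenever $n^c\le p\le n^{1-c}$.

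**Key words**: adaptive data analysis, data reuse, gradient flow, joint computational and statistical analysis, minimax rate, non-convex optimization.

**Running title**: Reweighted Gradient Descent

## 1 Introduction

### 1.1 Background and Motivation

A learning algorithm is meant to descend a population objective $g$, but it can only be run on a sample. Wang (2017) proposed to study the discrepancy jointly in the sample size and the number of iterations. His gradient flow central limit theorem shows that, in fixed dimension, the sample and population flows differ by order $n^{-1/2}$. Li and Giessing (2026) obtained a time-uniform version.

Wang also asked how such results relate to the sample complexity of finding stationary points. For convex losses, Foster et al. (2019) showed that about $\epsilon^{-2}$ observations yield a point with $|\nabla g|\le\epsilon$. They left the non-convex case open, as did Arjevani et al. (2020).

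Two approaches are available without convexity. The first reuses the whole sample at every iteration and appeals to uniform convergence of gradients, at the rate $\sqrt{p/n}$ (Mei et al., 2018; Foster et al., 2018). The second uses each observation in one iteration only. It gives the rate $n^{-1/4}$ (Ghadimi and Lan, 2013), or $n^{-1/3}$ for smooth losses (Fang et al., 2018), and these rates are optimal in the corresponding oracle models (Arjevani et al., 2023).

Once the dimension grows, neither approach retains the accuracy of the central limit theorem. We ask how much of this loss is unavoidable.

### 1.2 Contributions

An algorithm that overfits a sample creates a bias in later sample averages. We show that the bias can be removed by reweighting the observations, and that learning the weights from a holdout set takes fewer queries than it took to create the bias. The holdout is thus overfitted less than the original sample, and it can be repaired in the same way by a second holdout. After logarithmically many repetitions, no repair is needed.

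For the population gradient norm at the output, the resulting rates are as follows. Problem constants are set to one and subpolynomial factors are omitted.

| Lipschitz losses with | Earlier rate | This paper |
|---|---|---|
| every loss smooth | $\min\{\sqrt{p/n},\ n^{-1/3}\}$ | $n^{-1/2}+(p/n^2)^{1/3}$ |
| only $g$ smooth | $\min\{\sqrt{p/n},\ n^{-1/4}\}$ | $n^{-1/2}+\min\{p/n,\ p^{1/4}n^{-1/2}\}$ |

The closest methods come from adaptive data analysis. Dwork et al. (2015a) and Bassily et al. (2016) used differential privacy to answer $K$ adaptively chosen mean queries, the latter with error about $K^{1/4}n^{-1/2}$. For gradients $K=pT$, and this never beats both classical estimators. The rate is optimal for procedures that prevent overfitting of sample means (Nissim et al., 2018), whereas the lower bound for general procedures is only $n^{-1/2}+\sqrt K/n$ (Steinke and Ullman, 2015). Our estimator allows sample means to be overfitted and then corrects them. To our knowledge, it is the first to attain the latter rate up to logarithms (Lemma 6.3).

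Several ingredients are borrowed. Threshold checks against a holdout and their analysis by counting are due to Dwork et al. (2015b) and Blum and Hardt (2015). Mistake-driven updates follow Hardt and Rothblum (2010), and calibration weights go back to Deville and Särndal (1992). Lemma 6.2 combines the accounting of Cohen and Lyu (2023) with the multiplicative generalization bound of Feldman and Steinke (2017). The new element is the ladder of holdouts that repair one another.

The main contributions are:

- A gradient estimator with error $n^{-1/2}+\sqrt{pT}/n$ along the trajectory of any algorithm. See Section 3.2.
- An estimator with error $n^{-1/2}+p/n$, nearly independent of $T$, for algorithms such as gradient descent whose state consists of $O(p)$ numbers. See Section 3.3.
- A matching lower bound, which determines the minimax error jointly in $(n,p,T)$. See Section 3.4.
- Root-$n$ accuracy for non-convex gradient flows and stationary points when $p\le\sqrt n$, and the rates in the table for larger $p$. See Section 4.

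### 1.3 Organization

Section 2 sets up the problem. Section 3 presents the estimators and the minimax theory, and Section 4 applies them to non-convex optimization. Section 5 gives an example. The proofs are in the appendix.

## 2 Population gradients along algorithm trajectories

Let $U_1,\dots,U_n$ be i.i.d. with distribution $Q$. Write $Qf=E[f(U)]$ and $g(\theta)=Q\ell(\theta;\cdot)$ for $\theta\in\mathbb R^p$. The Euclidean norm is $|\cdot|$, and $C,c$ denote positive universal constants. We use the following conditions, none of which involves convexity.

- **A1.** $\ell(\theta;u)$ is differentiable in $\theta$, $|\nabla\ell(\theta;u)|\le G$, and $g$ is finite. Hence $\nabla g(\theta)=Q\nabla\ell(\theta;\cdot)$.
- **A2.** $\nabla g$ is $L$-Lipschitz, and $g(x_0)-\inf g\le\Delta$ at the initial value $x_0$.
- **A3.** $\nabla\ell(\cdot;u)$ is $L$-Lipschitz for every $u$.

An *algorithm* interacts with a *gradient estimator* for $T$ steps. At step $k=0,\dots,T-1$, the algorithm computes a point $x_k$ from its state. The estimator, which holds the sample, returns an estimate $v_k$ of $\nabla g(x_k)$, and the algorithm updates its state.

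The algorithm may depend on $Q$ and on random variables independent of the sample. It sees the sample only through the $v_k$. Its update rule is unknown to the estimator.

The algorithm has *memory $M$* if, once its random variables are fixed, its initial state is fixed and its state at each step lies in a given set of at most $2^M$ elements. Plain and accelerated gradient descent, run with $O(\log(npT))$ bits per coordinate, have memory $O(p\log(npT))$.

The error of interest is $\max_{k<T}|v_k-\nabla g(x_k)|$. More generally, we allow the algorithm to submit any measurable function $f_k(u)\in\mathbb R^p$ with $|f_k|\le G$, in which case the target is $Qf_k$. Gradients correspond to $f_k=\nabla\ell(x_k;\cdot)$.

## 3 Reweighted gradient estimators

### 3.1 Reduction to scalar queries

Fix a failure probability $\alpha\in(0,1/2]$ and put
$$K=pT,\qquad \kappa=C_0\log(2nK/\alpha),\qquad \psi(x)=\max\{-1,\min(x,1)\},$$
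where $C_0$ is a sufficiently large universal constant.

Following Feldman et al. (2017), at step $k$ we draw a uniformly random orthonormal basis $e_{k1},\dots,e_{kp}$. With $\beta=G\sqrt{2\kappa/p}$, set
$$q_{ki}(u)=\psi\big(\langle e_{ki},f_k(u)\rangle/\beta\big),\qquad v_k=\beta\sum_{i=1}^p a_{ki}e_{ki},\tag{3.1}$$
where $a_{ki}$ is an estimate of $Qq_{ki}$. It remains to answer $K$ adaptively chosen *scalar queries* $q$, with values in $[-1,1]$.

Both estimators below use $J$ disjoint folds of size $m=\lfloor n/J\rfloor$, with empirical measures $P_0,\dots,P_{J-1}$, and a tolerance $\tau$. If $m=0$ or $\tau>1/2$, they return zero and the stated bounds are trivial. An estimator that *aborts* returns zero from then on.

### 3.2 Arbitrary algorithms

**Estimator I.** Take
$$J=\lceil\log_2K\rceil+1,\qquad N_j=2^{J-j},\qquad \tau=22\kappa\sqrt{J/m}+640J\kappa^2\sqrt K/m.\tag{3.2}$$
Each level $j=1,\dots,J-1$ maintains a function $h_j$, initially zero. Its residual on a query $q$ is
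$$R_j(q)=P_jq-P_{j-1}q-P_0[\psi(h_j)q].\tag{3.3}$$
A query $q$ is processed as follows.

1. At each level $j$, test whether $sR_j(q)+(\tau/\kappa)\xi>2\tau$, first for $s=1$ and then for $s=-1$. Each test uses a fresh standard logistic variable $\xi$.
2. A positive test is a *hit*. After a hit, replace $h_j$ by $h_j+\tau sq$ and restart the pair of tests. Leave level $j$ when both tests are negative. Abort if level $j$ reaches $N_j$ hits in total over the run.
3. Return $a=P_0[wq]+(\tau/\kappa)\zeta$, where $w=1+\sum_j\psi(h_j)$ and $\zeta$ is a fresh standard normal variable.

**Theorem 3.1.** *For every $Q$ and every algorithm whose queries satisfy $|f_k|\le G$, Estimator I gives, with probability at least $1-\alpha$,*
$$\max_{k<T}|v_k-Qf_k|\le CG\kappa^6\Big(\frac1{\sqrt n}+\frac{\sqrt{pT}}{n}\Big).$$

**Remark 3.1.** Each answer is a noisy weighted average over fold $0$, with weights that persist across iterations. Level $j$ learns to predict the difference between folds $j$ and $j-1$, and the differences telescope. The functions $h_j$ need only be stored on fold $0$. The estimator evaluates at most $nT$ gradients, as full-batch descent does, and its remaining work is polynomial in $(n,p,T)$.

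### 3.3 Algorithms with finite memory

Gradient descent cannot retain everything it has learned about the sample. To exploit this, the estimator must also forget, since otherwise its weights would act as additional memory.

**Estimator II.** Let $M$ be an integer bound on the memory, and take
$$M'=M+p\lceil\log_2(4n+1)\rceil,\qquad J=\lceil\sqrt{\log_2K}\rceil+1,$$
$$\tau=\max\Big\{\sqrt{16\kappa2^J/m},\ 32\kappa M'/m\Big\}.\tag{3.4}$$
Level $j=0,\dots,J-1$ has a function $h_j$, initially zero, and an estimate $A_j(q)=P_j[(1+h_j)q]$. A query $q$ is processed as follows.

1. For $j=J-2,\dots,0$ in turn, while $|A_{j+1}(q)-A_j(q)|>2^{J-j-1}\tau$, replace $h_j$ by $h_j+\tau sq$, where $s$ is the sign of $A_{j+1}(q)-A_j(q)$. Each replacement is an *event of level $j$*. Abort instead if this would give level $j$ more than $1/\tau$ events since its last reset.
2. Return $A_0(q)$ rounded to the nearest multiple of $1/n$. This is an *event of level $-1$*.
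3. For each $j$ such that at least $M'$ events of level $j-1$ have occurred since the last reset of level $j$, *reset* the levels $0,\dots,j$. A reset sets the level's function and counters to zero.

**Theorem 3.2.** *For every $Q$ and every algorithm with memory $M$ whose queries satisfy $|f_k|\le G$, Estimator II gives, with probability at least $1-\alpha$,*
$$\max_{k<T}|v_k-Qf_k|\le Ge^{C\sqrt\kappa}\Big(\frac1{\sqrt n}+\frac{M+p}{n}\Big).$$

**Remark 3.2.** The number of iterations enters only through $e^{C\sqrt\kappa}=(npT/\alpha)^{o(1)}$.

### 3.4 Joint computational and statistical minimax analysis

Define
$$\rho(n,p,T)=\frac1{\sqrt n}+\frac{\sqrt{\min(p,n)\,\min(p,T,n)}}{n}.$$

**Theorem 3.3.** *For all $n,p,T\ge1$ there is a smooth loss satisfying A1 with the following property. For every gradient estimator, there are a distribution $Q$ and an algorithm with memory at most $Cp\log(2p)$ such that*
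$$E\max_{k<T}|v_k-\nabla g(x_k)|\ge cG\rho(n,p,T).$$

**Remark 3.3.** For memory $O(p\log(npT))$, this bound is attained in every regime.

- For $T\le p\le n$, Estimator I attains it up to logarithms.
- For $p\le\min(n,T)$, Estimator II attains it up to $(npT)^{o(1)}$.
- For $p>n$, fresh mini-batches of size $\lfloor n/T\rfloor$ attain it up to logarithms. If also $T>n$, the zero estimate does.

To pass from probability to expectation, project $v_k$ onto the ball of radius $G$ and take $\alpha=1/(2n)$. Thus $G\rho(n,p,T)$ is the minimax error up to these factors. For long runs, root-$n$ accuracy is possible exactly up to $p\approx\sqrt n$, and reusing data helps exactly up to $p\approx n$.

## 4 Gradient descent for non-convex optimization

### 4.1 Gradient flows over long horizons

The population gradient flow solves $\dot X(t)+\nabla g(X(t))=0$ with $X(0)=x_0$. A non-convex flow can be exponentially sensitive to perturbations, so we measure a path by its residual in this equation.

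**Theorem 4.1.** *Assume A1 and A2. Let $t^*>0$ and $T=\lceil Lt^*\sqrt n\rceil$. Gradient descent with Estimator II produces a piecewise linear path $\hat X$ with $\hat X(0)=x_0$ such that, with probability at least $1-\alpha$,*
$$\Big|\frac{d}{dt}\hat X(t)+\nabla g(\hat X(t))\Big|\le Ge^{C\sqrt\kappa}\Big(\frac1{\sqrt n}+\frac pn\Big)\quad\text{for almost every }t\le t^*.\tag{4.1}$$
*If $g$ is $\mu$-strongly convex, then on the same event $\sup_{t\le t^*}|\hat X(t)-X(t)|$ is at most $1/\mu$ times the right side of (4.1).*

### 4.2 Sample complexity of stationary points

**Theorem 4.2.** *Assume A1 and A2. Let $0<\epsilon\le\min(G,\Delta L/G)$ and $\kappa_*=\log\{2p\Delta L/(\alpha\epsilon^2)\}$. Under any one of the following conditions, a polynomial-time first-order procedure returns $\hat\theta$ with $|\nabla g(\hat\theta)|\le\epsilon$, with probability at least $1-\alpha$.*

*(i)* $\displaystyle n\ge C\kappa_*^{C}\Big(\frac{G^2}{\epsilon^2}+\frac{G\sqrt{p\Delta L}}{\epsilon^2}\Big)$.

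*(ii)* $\displaystyle n\ge e^{C\sqrt{\kappa_*}}\Big(\frac{G^2}{\epsilon^2}+\frac{Gp}{\epsilon}\Big)$.

*(iii) A3 holds and* $\displaystyle n\ge C\kappa_*^{C}\Big(\frac{G^2}{\epsilon^2}+\frac{\sqrt{pG\Delta L}}{\epsilon^{3/2}}\Big)$.

**Remark 4.1.** Take $G,L,\Delta$ of order one. Order $\epsilon^{-2}$ observations are necessary even in dimension one (Arora et al., 2023). By (iii), the sample complexity for smooth non-convex losses is therefore $\epsilon^{-2}$, up to logarithms, in every dimension $p\le1/\epsilon$. This equals the convex sample complexity. At $p=1/\epsilon$, both earlier approaches give only the bound $\epsilon^{-3}$.

**Remark 4.2.** Theorem 3.3 concerns estimators that must serve every algorithm. It does not show that the second terms in Theorem 4.2 are necessary for stationarity, and we do not determine the optimal stationarity rate for $p\gg\sqrt n$. We have not optimized the constants or the subpolynomial factors.

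## 5 An example

The ordinary sample gradient can lose root-$n$ accuracy in a single step. The following is a smooth version of the overfitting example of Dwork et al. (2015a).

Let $U$ be uniform on $\{-1,1\}^p$, let $n$ be odd, and for $(x,y)\in\mathbb R^{p+1}$ put
$$\ell(x,y;u)=-\frac{\langle x,u\rangle}{\sqrt p}+\sin y\,\sin\frac{\langle x,u\rangle}{\sqrt p}.$$
Conditions A1–A3 hold with universal constants, and $g\equiv0$. At the origin, the sample gradient is $(-\bar U_n/\sqrt p,\,0)$, with root mean square norm $n^{-1/2}$.

A unit step of sign gradient descent leads to $x=\mathrm{sign}(\bar U_n)$ and $y=0$. The products $x_iU_{1i}$ are independent signs with common mean $b\sim\sqrt{2/(\pi n)}$. At the new point, the $y$-component of the sample gradient therefore has expectation
$$\mathrm{Im}\big(\cos p^{-1/2}+\mathrm{i}\,b\sin p^{-1/2}\big)^p\sim e^{-1/2}\sqrt{\frac{2p}{\pi n}}\qquad(p\to\infty,\ p/n\to0),$$
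although the population gradient is zero.

The iterates lie on the integer lattice, so the algorithm has memory $O(p\log T)$. For $p=\sqrt n$, the sample gradient errs by order $n^{-1/4}$ after one step. Estimator II errs by $n^{-1/2+o(1)}$ throughout any polynomial number of steps.

## 6 Appendix: Proofs

**Convention 1.** When analyzing scalar answers, we condition on the algorithm's random variables and on the bases in (3.1). Each scalar query is then a fixed measurable function of the earlier answers.

**Convention 2.** For each estimator we analyze an *ideal run*, in which the last fold is also checked against $Q$. We show that with high probability this check never triggers, so that the ideal and actual runs coincide.

### 6.1 Proof of Theorem 3.1

**Lemma 6.1.** *With probability at least $1-\alpha/2$, for all $k<T$,*
$$|v_k-Qf_k|\le G\sqrt{2\kappa}\,\max_i|a_{ki}-Qq_{ki}|+G/n.$$

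*Proof.* Put $\tilde f_k=\beta\sum_iq_{ki}e_{ki}$. The first term bounds $|v_k-Q\tilde f_k|$.

The basis at step $k$ is independent of $f_k$, and a uniform unit vector $e$ satisfies $P(|\langle e,y\rangle|>x|y|)\le2e^{-px^2/2}$. For each $u$, some coordinate in (3.1) is therefore clipped with probability at most $2pe^{-\kappa}$. Clipping changes $f_k(u)$ by at most $G$, so $E|Q\tilde f_k-Qf_k|\le2pGe^{-\kappa}$. Markov's inequality and a union bound over $k$ give failure probability at most $2nKe^{-\kappa}\le\alpha/2$. ∎

The ideal run of Estimator I has an additional level $J$, with $P_J=Q$ and $N_J=1$. Each level draws from its own sequence of logistic variables. If the ideal run does not abort, then level $J$ has no hit and the two runs coincide.

Let $\mathcal T$ be the transcript of the ideal run, consisting of all test outcomes and answers. It determines the queries, the functions $h_j$, and the cause of any abort. Define
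$$\eta=\frac{4J\kappa}{m\tau},\qquad \lambda_i=10\kappa\eta\sqrt{N_i}.$$
Since $K\le N_0<4K$, the choice (3.2) gives
$$\lambda_0\le\tfrac18,\qquad 16\lambda_{j-1}^2\le N_j\tau^2/4\quad(1\le j\le J).\tag{6.1}$$

**Lemma 6.2.** *If $F(\mathcal T,u)\in[0,H]$ is measurable and $0\le i<J$, then*
$$\big|E\,P_iF(\mathcal T,\cdot)-E\,QF(\mathcal T,\cdot)\big|\le2\lambda_i\,E\,QF(\mathcal T,\cdot)+He^{-\kappa}.$$

*Proof.* Fix two samples that differ in one observation of fold $i$. Let $Z$ be the likelihood ratio of $\mathcal T$ under the first sample relative to the second, and take expectations under the first. Put
$$\gamma=2\kappa/\lambda_i=1/(5\eta\sqrt{N_i}),\qquad b=5\gamma^2\eta^2.$$
Then $\gamma\ge1$ and $b\le\gamma\eta\le1/5$.

Consider one test, given the preceding transcript. Its residual differs by at most $4/m$ between the samples, so its log-odds differ by some $\eta'$ with $|\eta'|\le\eta$. Let $Y$ be the hit indicator and $\pi$ its conditional mean. The test contributes the factor $Z'=e^{\eta'Y}(1-\pi+\pi e^{-\eta'})$ to $Z$. Using $1+x\le e^x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
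$$E[Z'^\gamma e^{-bY}]\le\exp\big\{\pi[\gamma(e^{-\eta'}-1)+e^{\gamma\eta'-b}-1]\big\}\le\exp\big\{\pi[\gamma\eta^2-b+(\gamma\eta+b)^2]\big\}\le1.$$

Given the preceding transcript, an answer depends only on fold $0$. Since $|w|\le J$, its mean changes by at most $\eta$ standard deviations. Its factor therefore satisfies $EZ'^\gamma\le e^{\gamma(\gamma+1)\eta^2/2}\le e^b$.

Steps that do not involve fold $i$ contribute the factor one. Let $D$ count the hits and answers that do involve fold $i$. Iterated conditioning gives $E[Z^\gamma e^{-bD}]\le1$.

For $i\ge1$ only levels $i$ and $i+1$ are involved, so $D\le2N_i$. For $i=0$ we have $D\le K+\sum_{j\ge1}N_j\le2N_0$. Hence $EZ^\gamma\le e^{2bN_i}=e^{2/5}$, and
$$P(Z>e^{\lambda_i})\le e^{2/5-2\kappa}\le e^{-\kappa}.$$

Now let $U$ be an observation in fold $i$, and let $\mathcal T'$ be the transcript obtained when $U$ is replaced by an independent copy. The last bound gives
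$$EF(\mathcal T,U)\le e^{\lambda_i}EF(\mathcal T',U)+He^{-\kappa},$$
and the same holds with $\mathcal T$ and $\mathcal T'$ exchanged. Since $U$ is independent of $\mathcal T'$, we have $EF(\mathcal T',U)=E\,QF(\mathcal T,\cdot)$. Average over the fold and use $e^{\lambda_i}-1\le2\lambda_i$. ∎

**Lemma 6.3.** *With probability at least $1-\alpha/2$, all $K$ answers of Estimator I satisfy*
$$|a-Qq|\le(3J+1)\tau\le C\kappa^5\big(n^{-1/2}+\sqrt K/n\big).$$

*Proof.* Level $j$ performs at most $2K+2N_j\le6K$ tests. Let $\mathcal N$ be the event that the first $6K$ logistic variables of each level, and the $K$ normal variables, are all at most $\kappa$ in absolute value. Then $P(\mathcal N^c)\le14JKe^{-\kappa}$. On $\mathcal N$, a hit implies $sR_j(q)>\tau$, and a pair of negative tests implies $|R_j(q)|\le3\tau$.

In the ideal run, (3.3) telescopes to
$$P_0[wq]=Qq-\sum_{j=1}^JR_j(q).$$
On $\mathcal N$, every answer given before an abort thus has error at most $(3J+1)\tau$. It remains to bound the probability of the event $\mathcal A_j$ that level $j$ causes an abort.

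Let $\Psi(x)=\int_0^x\psi$ and define
$$\Phi_j(h)=(P_j-P_{j-1})h-P_0\Psi(h).$$
Since $\psi$ is $1$-Lipschitz and $|q|\le1$,
$$\Phi_j(h_j+\tau sq)\ge\Phi_j(h_j)+\tau sR_j(q)-\tau^2/2.$$
On $\mathcal N$, each hit at level $j$ therefore raises $\Phi_j$ by at least $\tau^2/2$.

Let $h$ be the final value of $h_j$ and put $H=N_j\tau$. Then $\Psi(h)\le|h|\le H$ and $|\Phi_j(h)|\le3H$. Consequently
$$E[1_{\mathcal A_j}\Phi_j(h)]\ge\tfrac12N_j\tau^2P(\mathcal A_j)-4HP(\mathcal N^c).\tag{6.2}$$

For an upper bound, apply Lemma 6.2 to the positive and negative parts of $1_{\mathcal A_j}h$ on folds $j$ and $j-1$. For $P_J=Q$ there is nothing to prove. Apply the lemma also to $1_{\mathcal A_j}\Psi(h)$ on fold $0$. This gives
$$E[1_{\mathcal A_j}\Phi_j(h)]\le E\Big[1_{\mathcal A_j}\,Q\big(4\lambda_{j-1}|h|-\tfrac12\Psi(h)\big)\Big]+5He^{-\kappa}.$$
For $0\le y\le1$ we have $y|x|-\Psi(x)\le y^2/2$. Taking $y=8\lambda_{j-1}$ and using (6.1), we get
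$$E[1_{\mathcal A_j}\Phi_j(h)]\le\tfrac14N_j\tau^2P(\mathcal A_j)+5He^{-\kappa}.\tag{6.3}$$

Together, (6.2) and (6.3) give $P(\mathcal A_j)\le CJKe^{-\kappa}/\tau$. Since $\tau\ge n^{-1/2}$, the total failure probability is at most $CJ^2K\sqrt n\,e^{-\kappa}\le\alpha/2$. The second inequality of the lemma follows from $J\le\kappa$ and $m\ge n/(2J)$. ∎

Theorem 3.1 follows from Lemmas 6.1 and 6.3. ∎

### 6.2 Proof of Theorem 3.2

The abort rule ensures $|h_j|\le1$, so each answer takes one of $4n+1$ values. Call the algorithm's state, together with the scalar answers received so far in the current step, the *extended state*. At each time it takes at most $2^{M'}$ values, and it determines the next scalar query.

In the ideal run, put $A_J(q)=Qq$ and begin Step 1 at $j=J-1$. Let $B=m\tau^2/(16\kappa)$. By (3.4),
$$B\ge2^J,\qquad M'\tau/B\le1/2.\tag{6.4}$$

**Accuracy and progress.** Downward induction on $j$ shows that, once level $j$ has finished with $q$,
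$$|A_j(q)-Qq|\le(2^{J-j}-1)\tau.\tag{6.5}$$
By (6.5) for level $j+1$, every event of level $j$ has $s(Qq-A_j(q))>\tau$. Such an event raises
$$\Phi_j(h)=Qh-P_j(h+h^2/2)$$
by at least $\tau s(Qq-A_j(q))-\tau^2/2\ge\tau^2/2$.

An *epoch* of level $j$ is a period between its resets, the first epoch beginning at the start of the run. After $N$ events of level $j$ within an epoch,
$$\Phi_j(h_j)\ge N\tau^2/2.\tag{6.6}$$

**A deviation bound.** Fix a function $h$ with $|h|\le1$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ gives
$$Ee^{m\Phi_j(h)/2}\le\big[e^{Qh/2}(1-Qh/2)\big]^m\le1.$$
Hence, for every $D>0$,
$$P\big(\Phi_j(h)>2D/m\big)\le e^{-D}.\tag{6.7}$$

**Counting.** Condition on folds $0,\dots,j-1$. Consider the moment just after the $N$th event of level $j$ in one of its epochs. Let $N'$ be the number of events of level $j-1$ during the completed queries of this epoch. The reset rule gives $N'<M'$. Put $\iota=0$ for the first epoch and $\iota=1$ otherwise.

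The function $h_j$ is determined by a *record* consisting of:

- the starting time and extended state of the epoch, if $\iota=1$;
- the times and signs of the $N'$ events of level $j-1$, or the $N'$ answers if $j=0$;
- the times and signs of the $N$ events of level $j$.

Indeed, all levels up to $j$ start the epoch from zero. During the epoch, the higher levels influence the algorithm and the levels below $j$ only through the events of level $j-1$. The queries can therefore be replayed from the record and the conditioned folds.

Each record with $N\le1/\tau$ thus defines a function bounded by one that does not depend on fold $j$. Inconsistent records are assigned the zero function.

With $W=\max(2K,4n+1)$, there are at most $(r+1)W^r(K2^{M'})^\iota$ records with $N+N'=r$. Apply (6.7) with $D=\kappa r+\iota M'$, and sum over records, $r\ge1$, $\iota$ and $j$. For large $C_0$ the sum is at most $\alpha/2$.

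Outside this exceptional event, (6.6) yields
$$N\tau^2/2\le(2\kappa/m)(N+N'+\iota M')$$
at every such moment. Therefore
$$N\le\frac{N'+\iota M'}{3B}\le\frac{M'}B.\tag{6.8}$$
By (6.4) and $\tau\le1/2$, we always have $(N+1)\tau\le1$. So the ideal run never aborts.

**Decay across levels.** Let $\nu_j$ be the total number of events of level $j$, with $\nu_{-1}=K$. Level $i$ triggers at most $\nu_{i-1}/M'$ resets, so level $j$ is reset at most $\sum_{i\ge j}\nu_{i-1}/M'$ times. Summing (6.8) over the epochs gives
$$3B\nu_j\le2\nu_{j-1}+\sum_{i=j}^{J-1}\nu_i.$$

We claim that $\nu_j\le\nu_{j-1}/B$ for all $j$. If this holds for all larger indices, the last sum is at most $2\nu_j$. Then $(3B-2)\nu_j\le2\nu_{j-1}$, and the claim follows because $B\ge2$.

Thus $\nu_{J-1}\le K/B^J\le K2^{-J^2}<1$. The check against $Q$ never triggers, and the ideal and actual runs coincide. By (6.5), all scalar errors are at most
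$$2^J\tau+1/n\le C2^{3J/2}J\kappa\,\big(n^{-1/2}+M'/n\big).$$
Since $J\le C\sqrt\kappa$ and $M'\le M+Cp\kappa$, Lemma 6.1 completes the proof. ∎

### 6.3 Proof of Theorem 3.3

It suffices to give one loss for each of the two terms of $\rho$. For the first, take $\ell(\theta;u)=Gu\sin\theta_1$ with $u=\pm1$, and query the origin. This is the estimation of a Bernoulli mean, with minimax error at least $cG/\sqrt n$. It also covers the case $T<400$, where $\rho\le Cn^{-1/2}$.

For $T\ge400$ we run parallel copies of the fingerprinting argument of Hardt and Ullman (2014) and Steinke and Ullman (2015), keeping track of the memory. Put
$$d=\min\{p,n,\lfloor T/400\rfloor\},\qquad r=\lfloor\min(p,n)/d\rfloor,\qquad T_0=400d.$$

**The loss and the distribution.** There are $r$ blocks, each with $d$ coordinates of $\mathbb R^p$ and $4d$ individuals. Individual $z$ has a table of independent uniform signs $\sigma_{zki}$, for $k<T_0$ and $i\le d$. The distribution $Q$ gives mass $1/(4n)$ to each pair $(z,\sigma_z)$. The remaining mass goes to a point with zero loss.

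For each $k<T_0$ and each array $y=(y_{zi})$ with entries in $\{-1,0,1\}$, choose a point $x_{k,y}\in\mathbb R^p$. Take these points more than distance two apart.

Let $F_{k,y}(z,\sigma_z)$ be the vector with entries $c_0Gd^{-1/2}y_{zi}\sigma_{zki}$ in the block of $z$, and zero elsewhere. Fix a smooth $\chi$ that is supported in the unit ball and equals one near the origin, and set
$$\ell(\theta;u)=\sum_{k,y}\chi(\theta-x_{k,y})\,\langle F_{k,y}(u),\theta-x_{k,y}\rangle.$$
For a small universal $c_0$, Condition A1 holds. Moreover $\nabla\ell(x_{k,y};u)=F_{k,y}(u)$.

**The algorithm.** It stores an integer score $Y_z$ for every individual, initially zero. Call $z$ *active* while $|Y_z|<60d$.

At step $k<T_0$, independently in each block, it draws $\pi_1,\dots,\pi_d$ uniformly from $[-1,1]$. It then draws conditionally independent signs $\omega_{zi}$ with means $\pi_i$. It queries $x_{k,y}$, where
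$$y_{zi}=1\{z\text{ active}\}\,\omega_{zi}\sigma_{zki}.$$
In a given block, the population gradient at this point has entries $(c_0G\sqrt d/n)\mu_i$, where
$$\mu_i=\frac1{4d}\sum_{z\text{ active}}\omega_{zi}.$$

Let $a_i$ be the corresponding entry of $v_k$, divided by $c_0G\sqrt d/n$ and clipped to $[-1,1]$. To each active score, the algorithm adds an unbiased random rounding of $\sum_ia_i(\omega_{zi}-\pi_i)$ to an adjacent integer. Thus $|Y_z|\le62d$ always, and the memory is at most $Cp\log(2p)$.

**The error.** Fix a block, and let $S$ be the set of its sampled individuals. Then $P(z\in S)\le1/4$ and $E|S|\le d$. Expectations below include the random tables.

Condition on the sample, the estimator's randomness, the earlier steps and the current query. This determines the $a_i$. For $z\notin S$, the unseen signs $\sigma_{zki}$ make the query uninformative about $\omega_{zi}$.

An unsampled score is therefore a martingale, with second moment at most $T_0(d+1)\le800d^2$. By Chebyshev's inequality, an unsampled individual is inactive with probability at most $1/4$. Every individual is thus active with probability at least $1/2$. Since $\pi_i$ is drawn afresh and $E\pi_i^2=1/3$,
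$$E[\mu_i\pi_i]\ge1/6\quad\text{at every step.}\tag{6.9}$$

Let $S'$ be the active part of $S$. Under the same conditioning, Laplace's rule of succession gives $\pi_i$ the mean
$$\bar\pi_i=\frac{\sum_{z\in S'}\omega_{zi}}{|S'|+2},\qquad\text{so that}\qquad\sum_{z\in S'}(\omega_{zi}-\bar\pi_i)=2\bar\pi_i.$$
Summing the increments of the sampled scores over all steps, we find
$$2\sum_{k<T_0}\sum_{i\le d}E[a_i\pi_i]=E\sum_{z\in S}Y_z\le62d^2.$$

The average of $E[a_i\pi_i]$ over $k$ and $i$ is therefore at most $62/800<1/12$. By (6.9), the average of $E|a_i-\mu_i|$ is at least $1/12$ in every block. The Cauchy–Schwarz inequality over the $rd$ coordinates now gives
$$E\max_k|v_k-\nabla g(x_k)|\ge\frac{c_0G\,d\sqrt r}{12n}\ge cG\frac{\sqrt{\min(p,n)\min(p,T,n)}}n.$$
This holds on average over the tables, and hence for some fixed choice of them. ∎

### 6.4 Proof of Theorem 4.1

Project $v_k$ onto the ball of radius $G$, and round its coordinates toward zero to multiples of $G/(n\sqrt p)$. Call the result $\tilde v_k$. These operations increase the error by at most $G/n$.

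Set $x_{k+1}=x_k-\delta\tilde v_k$ with $\delta=1/(L\sqrt n)$, and let $\hat X$ interpolate the points $\hat X(k\delta)=x_k$ linearly. The iterates lie in a set of at most $(2Tn\sqrt p+1)^p$ points, so Theorem 3.2 applies with $M\le Cp\kappa$.

For $k\delta<t<(k+1)\delta$, the residual is at most $|\tilde v_k-\nabla g(x_k)|+L\delta G$. This proves (4.1). If $g$ is $\mu$-strongly convex, the derivative of $|\hat X-X|$ is almost everywhere at most $-\mu|\hat X-X|$ plus the residual. Gronwall's inequality gives the last assertion. ∎

### 6.5 Proof of Theorem 4.2

**The descent.** Stop and return $x_k$ when $|v_k|\le3\epsilon/4$. Otherwise, round the coordinates of $v_k/|v_k|$ toward zero to multiples of $1/(8\sqrt p)$, call the result $d_k$, and set
$$x_{k+1}=x_k-\frac{\epsilon}{2L}d_k.$$

Suppose that all gradient errors are at most $\epsilon/4$. A returned point then satisfies $|\nabla g|\le\epsilon$. At every other step, $|d_k|\le1$ and
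$$\langle\nabla g(x_k),d_k\rangle\ge\tfrac78|v_k|-\tfrac14\epsilon\ge\tfrac38\epsilon.$$
By A2, such a step decreases $g$ by at least $\epsilon^2/(16L)$. The procedure therefore stops within $T=\lfloor16\Delta L/\epsilon^2\rfloor+1$ queries. Its memory is $O(p\log(2pT))$.

It remains to make the errors at most $\epsilon/4$. In each case, write $n=An_0$, where $n_0$ is the expression in parentheses in the theorem. The assumption on $\epsilon$ gives $1\le G/\epsilon\le\Delta L/\epsilon^2$, so $\kappa\le C(\kappa_*+\log A)$.

**Cases (i) and (ii).** Theorem 3.1 bounds the error in case (i) by $C\kappa^6A^{-1/2}\epsilon$. Theorem 3.2 bounds it in case (ii) by $e^{C\sqrt\kappa}A^{-1/2}\epsilon$. Both are at most $\epsilon/4$ under the stated lower bounds on $A$.

**Case (iii).** We use the dyadic form of variance reduction, as in Arora et al. (2023). Let $I=\lceil\log_2(G/\epsilon)\rceil$. Split the sample equally among $I+1$ copies of Estimator I, indexed by $i=0,\dots,I$, each with failure probability $\alpha/(I+1)$.

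- If $2^I$ divides $k$, obtain $v_k$ by submitting $\nabla\ell(x_k;\cdot)$ to copy $I$.
- Otherwise $k$ is an odd multiple of $2^i$ for some $i<I$. Submit $\nabla\ell(x_k;\cdot)-\nabla\ell(x_{k-2^i};\cdot)$ to copy $i$, and add the answer to $v_{k-2^i}$.

By A1 and A3, the queries to copy $i$ have norm at most $2^i\epsilon\le2G$. Since $T\ge2^I$, there are at most $2T/2^i$ of them. Theorem 3.1 applies to each copy, because the data and noise of the other copies can be regarded as random variables of the algorithm.

Each $v_k$ is a sum of at most one answer from each copy. With probability at least $1-\alpha$, all gradient errors are therefore at most
$$C\kappa^6(I+1)^2\Big(\frac G{\sqrt n}+\frac{\sqrt{pTG\epsilon}}n\Big)\le C\kappa^8A^{-1/2}\epsilon.$$
This is at most $\epsilon/4$ when $A\ge C\kappa_*^{16}$. ∎
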